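\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ipm}{\mathrm{IPM}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Worst-Case Rate of Discrepancy-Minimizing Weights\\ for Smooth Dose-Response Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariate Balance via Discrepancy Minimization (CBDM; Martinet, 2020) estimates a dose-response curve by reweighting and then regressing. For kernel models its analysis guarantees squared error $O(n^{-1/2})$. We determine how far this can be improved. We take a scalar treatment, $d$ covariates, marginal densities bounded above and below, and a response function with Sobolev smoothness $\beta$ in the treatment and $\gamma d$ in the covariates. The balancing kernel has smoothness $\alpha$ in the treatment and $\gamma d$ in the covariates, with $1/2<\gamma\le1$ and $\gamma<\alpha\le\beta$. For a bounded ridge penalty $\lambda$ on the weights, the worst-case squared error is of order
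\[
(\lambda/n+n^{-2\gamma})^{\beta/(\alpha+\beta)}+n^{-2\beta/(2\beta+1)},
\]
with no logarithmic gap. The lower bound requires either $\lambda\gg n^{1-2\gamma}$ or a sufficiently large, fixed overlap constant. The recommended kernel has $\alpha=\beta$. With fixed $\lambda>0$ its rate is therefore exactly $n^{-1/2}$, however smooth the curve, while the true propensity weights attain the minimax rate. For a large overlap constant, some penalty makes CBDM minimax if and only if $\alpha\le\gamma+\beta(2\gamma-1)$. With Gaussian or exponential kernels and fixed $\lambda>0$, the rate is $n^{-1/2+o(1)}$, against at most $n^{-1+o(1)}$ for the true weights.
\end{abstract}

\section{PRELIMINARIES}

Balancing weights adjust for confounding without a model of the treatment assignment. For a discrete treatment they can do so at no first-order cost. Kernel weights estimate a counterfactual mean at the parametric rate \cite{kallus,yu}, and under smoothness conditions their unconstrained version is efficient for every fixed ridge penalty \cite{hmz}.

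Martinet \cite{martinet} extended the approach to general treatments by viewing it as discrepancy minimization \cite{mansour}. His CBDM weights bring the sample close to the product of its marginals in an integral probability metric (IPM). The curve is then fitted by weighted least squares over a class $\cG$. His Theorem~1 bounds the excess risk through the imbalance of the functions $g^2-2\tau g$, where $g\in\cG$ and $\tau$ is the response function. This leads him to recommend a particular product kernel, for which the bound is $O(n^{-1/2})$. Related weights appear in \cite{ks,huling}.

Other procedures have faster rates. These include outcome regression \cite{kimwang} and the weights of \cite{wwzc}, which are tailored to the smoother used in the second step. Discrepancy bounds are also known to be loose in some problems \cite{hanneke,localized}. It is therefore natural to suspect that $n^{-1/2}$ comes from the proof and not from the method. The closest negative result we know concerns \emph{unweighted} constrained regression under covariate shift \cite{mpw}. We know of no earlier lower bound that separates CBDM from the minimax rate.

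\paragraph{Contributions.}
In the Sobolev models defined below, we prove matching upper and lower bounds on the worst-case error of CBDM, with its nonnegativity and clipping constraints (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They show that $n^{-1/2}$ cannot be improved for the recommended kernel with a fixed positive penalty. The same holds if the kernel discrepancy is replaced by the exact discrepancy over the functions $g^2-2\tau g$.

When the overlap constant exceeds a fixed number, the lower bound also covers zero and data-driven penalties. It then gives the exact range of treatment smoothness for which a fixed balancing kernel can be minimax (Corollary~\ref{cor}). Theorem~\ref{thm:gauss} treats Gaussian and exponential kernels with a fixed positive penalty.

\paragraph{Setting.}
We observe $n$ i.i.d.\ copies of $(T,X,Y)$, with $Z=(T,X)\in[0,1]\times[0,1]^d$. Let $P$ be the law of $Z$, let $Q=P_T\otimes P_X$, and let $\tau(z)=\E[Y\mid Z=z]$. Under ignorability the dose-response curve is $\mu(t)=\int\tau(t,x)\,dP_X(x)$.

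Fix a kernel $K_g$ on treatments and a kernel $K_X$ on covariates. Let $\cG$ be the unit ball of the reproducing kernel Hilbert space (RKHS) of $K_g$, and put $K_\tau(z,z')=K_g(t,t')K_X(x,x')$.

\begin{definition}[Model]
Fix $L\ge1$ and an overlap constant $W_0>1$. The model $\cP$ consists of the laws of $(T,X,Y)$ such that:
\begin{itemize}
\item $P_T$ and $P_X$ have densities between $1/L$ and $L$;
\item $Q\ll P$ and $\phi=dQ/dP\le W_0$;
\item $\|\tau\|_{K_\tau}\le1$, $\mu\in\cG$, and $|Y-\tau(Z)|\le1$ almost surely.
\end{itemize}
The worst-case squared error of an estimator $\hat g$ is
\[
\cE_n(\hat g)=\sup_{\cP}\big(\E\|\hat g-\mu\|_{L^2(P_T)}\big)^2 .
\]
\end{definition}

Both the outcome model and $\cG$ are thus correctly specified. A lower bound on $\cE_n$ is also a lower bound on the worst-case expectation of the causal risk $\|\hat g-\mu\|^2_{L^2(P_T)}$ of \cite{martinet}. An upper bound controls that risk in probability. The following assumption is in force everywhere except in Theorem~\ref{thm:gauss}.

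\begin{assumption}[Sobolev Kernels]\label{ass}
Up to equivalence of norms, the RKHS of $K_g$ is $H^\beta[0,1]$ and that of $K_X$ is $H^s([0,1]^d)$. With $\gamma=s/d$, we have $1/2<\gamma\le1$ and $\beta>\gamma$.
\end{assumption}

For example, a Mat\'ern covariate kernel of index $\nu\le d/2$ has $\gamma=1/2+\nu/d$.

\paragraph{Additional Notations.}
We write $r_n=n^{-2\beta/(2\beta+1)}$, and $\cH_\alpha=H^\alpha[0,1]\otimes H^s([0,1]^d)$ for the Hilbert tensor product. The integral of $f$ against a measure $S$ is $Sf$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Lebesgue norms. Given weights $w$, we put $P^w=\sum_iw_i\delta_{Z_i}$, $\langle f,g\rangle_w=P^w(fg)$ and $\|f\|_w^2=P^w(f^2)$. The uniform weights are $u=(1/n,\dots,1/n)$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or on the law in $\cP$.

\section{CBDM WITH A DISCREPANCY OF ORDER $\alpha$}

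Recall that $\ipm_{\mathcal F}(S,S')=\sup_{f\in\mathcal F}|Sf-S'f|$. When $\mathcal F$ is the unit ball of an RKHS, this is the maximum mean discrepancy (MMD).

\begin{definition}[Order]
An IPM has order $\alpha>1/2$ if, on pairs of probability measures, it is bounded above and below by constant multiples of the IPM over the unit ball of $\cH_\alpha$.
\end{definition}

We study the estimator of \cite{martinet} with quadratic regularization and target $\hat Q=\hat P_T\otimes\hat P_X$, the product of the empirical marginals.

\begin{definition}[CBDM Estimator]
Fix a cap $W>W_0$ and a penalty $\lambda\ge0$. Put $\Delta(w)=\ipm(P^w,\hat Q)$.

\textbf{Step 1.} Choose $w$ to minimize $\Delta(w)^2+\lambda\|w\|_2^2$ subject to $\sum_iw_i=1$ and $0\le w_i\le W/n$.

\textbf{Step 2.} Choose $\hat g_\lambda\in\cG$ to minimize $\sum_iw_i(Y_i-g(T_i))^2$.
\end{definition}

Ties are broken by any measurable rule, which in Step 1 does not use the outcomes.

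\section{SPECIAL CASES}

The kernel recommended in \cite[Section 5]{martinet} is
\begin{equation}\label{eq:K}
K=4K_\tau K_g+K_g^2 .
\end{equation}
Its MMD is a computable upper bound, up to a constant, on the IPM over the loss class
\[
\mathcal L=\{g^2-2\tau g:\ g\in\cG,\ \|\tau\|_{K_\tau}\le1\}.
\]
Our results cover both discrepancies, as well as kernels that are rougher in the treatment. All proofs are given in the appendix.

\begin{proposition}\label{prop:order}
The MMD of \eqref{eq:K} and $\ipm_{\mathcal L}$ both have order $\beta$. If $k$ is a treatment kernel with RKHS $H^\alpha[0,1]$, the MMD of $k(t,t')K_X(x,x')$ has order $\alpha$.
\end{proposition}

\section{THEORY}

\subsection{The Benchmark}

We first record a standard fact. The true stabilized inverse propensity weights attain the rate of a randomized experiment.

\begin{proposition}\label{prop:oracle}
Every estimator satisfies $\cE_n\gtrsim r_n$. Step 2 with the weights $w_i=\phi(Z_i)/n$ satisfies $\cE_n\lesssim r_n$.
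\end{proposition}

\subsection{Matching Causal Learning Bounds}

\begin{theorem}\label{thm:upper}
Let the IPM have order $\alpha\in(\gamma,\beta]$, and let $\lambda=\lambda_n\ge0$ be a bounded sequence. Then
\[
\cE_n(\hat g_\lambda)\lesssim(\lambda/n+n^{-2\gamma})^{\beta/(\alpha+\beta)}+r_n .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, there is a number $W_*$, depending only on the kernels and the IPM, with the following property. Suppose that $\lambda_nn^{2\gamma-1}\to\infty$ or that $W_0\ge W_*$. Then, for all large $n$,
\[
\cE_n(\hat g_\lambda)\gtrsim(\lambda/n+n^{-2\gamma})^{\beta/(\alpha+\beta)}+r_n .
\]
The same bound holds after either of the following changes.
\begin{itemize}
\item[(a)] Step 1 uses a penalty $\hat\lambda\ge\lambda_n$ chosen from all the data, outcomes included.
\item[(b)] Step 1 uses a penalty $\hat\lambda\ge\lambda_n$, and Step 2 returns a minimizer of $\sum_iw_i(Y_i-g(T_i))^2+\Omega(g)$ over a fixed bounded subset of $H^\beta$. Here $\hat\lambda$ and the real-valued penalty $\Omega$ may depend arbitrarily on $Z_1,\dots,Z_n$, but not on the outcomes.
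\end{itemize}
\end{theorem}

For the kernel \eqref{eq:K}, and for $\ipm_{\mathcal L}$, the rate in these theorems is
\begin{equation}\label{eq:rate}
\sqrt{\lambda/n}+n^{-\gamma}+r_n .
\end{equation}
With a fixed $\lambda>0$ it is exactly $n^{-1/2}$, for every $\beta$ and every $W_0>1$.

Here is an outline of the lower bound. We use a dependence between $T$ and $X$ of constant strength that oscillates at frequency $J$ in the treatment and $M$ in one covariate. It contributes at most a multiple of the \emph{product} $J^{-\alpha}M^{-s}$ to the discrepancy. Left uncorrected, it moves the fitted curve by a multiple of the \emph{minimum} of $J^{-\beta}$ and $M^{-s}$.

The difficulty is to show that Step 1 does leave it uncorrected, especially when $\lambda=0$. Correcting it would require moving weight onto a small group of units. That group is too small to reproduce $\hat P_X$ as accurately as the whole sample does, so Step 1 prefers to keep the confounding.

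This comparison is between constants, so it needs a bound on the smallest attainable discrepancy with no logarithmic loss. Lemmas~\ref{lem:offset} and~\ref{lem:competitor} provide one. Quadrature on random points without logarithmic loss is known for isotropic Sobolev spaces and signed weights \cite{krieg}; for positive weights see \cite{nsu}. We need a tensor space, a random target, and weights that are all close to $1/n$.

\subsection{Gaussian and Exponential Kernels}

Infinitely smooth kernels do not remove the obstruction.

\begin{theorem}\label{thm:gauss}
Let $K_g$ and $K_X$ both be Gaussian, $\exp(-\|v-v'\|^2/2)$, or both be exponential, $\exp(v^\top v')$. Use the MMD of \eqref{eq:K}. For every fixed $\lambda>0$ and all $W>W_0>1$,
\[
n^{-1/2-o(1)}\le\cE_n(\hat g_\lambda)\lesssim n^{-1/2}.
\]
Step 2 with the weights $\phi(Z_i)/n$ has $\cE_n\le n^{-1+o(1)}$.
\end{theorem}

\section{CONSEQUENCES FOR IMPLEMENTATION}

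\paragraph{Which Kernel to Use.}
Matching the balancing kernel to the smoothness of the curve can lose a power of $n$. A kernel that is rough enough in the treatment loses nothing in rate.

\begin{corollary}\label{cor}
Let the IPM have order $\alpha\in(1/2,\beta]$, and put $\alpha_*=\gamma+\beta(2\gamma-1)$.
\begin{itemize}
\item[(a)] If $\alpha\le\alpha_*$, then $\cE_n(\hat g_0)\asymp r_n$ for all $W>W_0>1$.
\item[(b)] If $\alpha>\alpha_*$ and $W_0\ge W_*$, then $\cE_n(\hat g_{\hat\lambda})/r_n$ grows at least as a positive power of $n$, for every data-driven $\hat\lambda\ge0$.
\end{itemize}
\end{corollary}

Since $\alpha_*>\gamma$, any order $\alpha\in(1/2,\gamma]$ works for all $\beta>\gamma$. One weight vector can thus be reused for outcomes of different smoothness, with only Step 2 changing. For $W_0\ge W_*$, the kernel \eqref{eq:K} can be tuned to the minimax rate if and only if $\gamma\ge2\beta/(2\beta+1)$. For a Mat\'ern covariate kernel of fixed index, this fails in all sufficiently high dimensions.

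\paragraph{Which Penalty to Use.}
For $\gamma<\alpha\le\min(\beta,\alpha_*)$, Theorem~\ref{thm:upper} gives the minimax rate whenever $\lambda\lesssim n^{-(2\alpha-1)/(2\beta+1)}$. As an example, take $d=4$, $K_X=\exp(-\|x-x'\|)$ and $\beta=2$. Then $\gamma=5/8$, $\alpha_*=9/8$ and $r_n=n^{-4/5}$. The worst-case rates are as follows; sharpness of the entry $n^{-5/8}$ requires $W_0\ge W_*$.
\begin{center}
\begin{tabular}{lcc}
\hline
Balancing kernel & fixed $\lambda>0$ & $\lambda=0$\\
\hline
Recommended kernel \eqref{eq:K}, $\alpha=2$ & $n^{-1/2}$ & $n^{-5/8}$\\
$e^{-|t-t'|}K_X(x,x')$, $\alpha=1$ & $n^{-2/3}$ & $n^{-4/5}$\\
\hline
\end{tabular}
\end{center}

\section{CONCLUSION}

In the models studied here, the $n^{-1/2}$ guarantee of \cite{martinet} has the right exponent for the recommended kernel with a fixed positive penalty. For Sobolev kernels and a large overlap constant, \eqref{eq:rate} is exactly what tuning the penalty can gain. A rougher treatment kernel recovers the minimax rate within the same two-step framework.

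Our lower bounds are worst-case statements, and the hard law changes with $n$. They do not cover the configuration simulated in \cite{martinet}, which has a linear $\cG$, $\lambda=0$ and a shuffled target. We leave open whether the condition $W_0\ge W_*$ is needed for very small penalties, and what the rate is for Gaussian kernels at $\lambda=0$.

\begin{thebibliography}{99}\footnotesize
\bibitem{alpert} B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 1993.
\bibitem{devore} R. DeVore and V. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 1988.
\bibitem{dupont} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 1980.
\bibitem{gordon} W. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM J. Numer. Anal.}, 1971.
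\bibitem{hanneke} S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. \emph{NeurIPS}, 2019.
\bibitem{hmz} D. Hirshberg, A. Maleki and J. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.
\bibitem{huling} J. Huling, N. Greifer and G. Chen. Independence weights for causal inference with continuous treatments. arXiv:2107.07086, 2021.
\bibitem{kallus} N. Kallus. Generalized optimal matching methods for causal inference. \emph{JMLR}, 2020.
\bibitem{ks} N. Kallus and M. Santacatterina. Kernel optimal orthogonality weighting: a balancing approach to estimating effects of continuous treatments. Preprint, 2019.
\bibitem{kimwang} S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.
\bibitem{krieg} D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 2024.
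\bibitem{liang} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{mpw} C. Ma, R. Pathak and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 2023.
\bibitem{mansour} Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. \emph{COLT}, 2009.
\bibitem{martinet} G. Martinet. A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276, 2020.
\bibitem{meir} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 2003.
\bibitem{nsu} S. Neumayer, M. Sch\"afer and T. Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
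\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wwzc} J. Wang, R. K. W. Wong, X. Zhang and K. C. G. Chan. Flexible functional treatment effect estimation. Preprint, 2023.
\bibitem{yu} Y. Yu and C. Szepesv\'ari. Analysis of kernel mean matching under covariate shift. \emph{ICML}, 2012.
\bibitem{localized} Y. Zhang, M. Long, J. Wang and M. Jordan. On localized discrepancy for domain adaptation. Preprint, 2020.
\end{thebibliography}

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

Fix an integer $r>\max(\beta,s)$. We use the following standard facts about Sobolev spaces on cubes.
\begin{itemize}
\item[(S1)] For $0\le a\le b$, $\|h\|_{H^a}\le C\|h\|_2^{1-a/b}\|h\|_{H^b}^{a/b}$. On $[0,1]$, if $a>1/2$, then $\|hh'\|_{H^a}\le C\|h\|_{H^a}\|h'\|_{H^a}$ and $\|h\|_\infty\le C\|h\|_2^{1-1/(2a)}\|h\|_{H^a}^{1/(2a)}$.
\item[(S2)] Split $[0,1]$ into $J$ equal cells. On each cell, let $\Pi h$ be the polynomial of degree less than $r$ that best fits $h$ in $L^2$, with the fit computed either on the whole cell or on its right half. For $1/2<a<r$, the Bramble--Hilbert lemma \cite{dupont} and scaling give
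\[
\|h-\Pi h\|_2\le CJ^{-a}\|h\|_{H^a},\qquad\|h-\Pi h\|_\infty\le CJ^{1/2-a}\|h\|_{H^a}.
\]
\item[(S3)] Let $\mathcal V_\ell$ consist of the functions on $[0,1]^d$ that are polynomials of degree less than $r$ on each dyadic cube of side $2^{-\ell}$. Then $\sum_{\ell\ge0}2^{2s\ell}\operatorname{dist}_{L^2}(h,\mathcal V_\ell)^2\le C\|h\|_{H^s}^2$ \cite{devore}.
\end{itemize}

\section{Proofs Of The Propositions}

\subsubsection*{Proof of Proposition \ref{prop:order}}
Two kernels have equivalent RKHS norms exactly when each is dominated by a multiple of the other in the positive semidefinite order. By Schur's theorem, products preserve this relation.

The kernel $K_g$ is equivalent to the Mat\'ern kernel with spectral density $m(\xi)=(1+\xi^2)^{-\beta}$. Since $m$ is integrable, splitting the convolution according to which argument exceeds $|\xi|/2$ in absolute value gives $m*m\lesssim m$. Restricting one argument to $[-1,1]$ gives the reverse bound. Hence $K_g^2$ has RKHS $H^\beta$. The kernel $4K_X+1$ has RKHS $H^s$, so $K=K_g^2(4K_X+1)$ has RKHS $\cH_\beta$. Likewise $kK_X$ has RKHS $\cH_\alpha$.

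Every member of $\mathcal L$ has $K$-norm at most $\sqrt2$, by the product and sum rules for RKHS norms. This bounds $\ipm_{\mathcal L}$ from above. For the lower bound, take a constant function $c>0$ in $\cG$. The members $c^2\pm2c\tau$ of $\mathcal L$ differ by $4c\tau$. So $\ipm_{\mathcal L}$ is at least $2c$ times the MMD of $K_\tau$, whose RKHS is $\cH_\beta$. \qed

\medskip
The next lemma serves in all the regression arguments. Give $H^\beta[0,1]$ the Hilbert norm
\[
\tn{e}^2=\|e\|_{L^2(P_T)}^2+r_n\|e\|_{H^\beta}^2 ,
\]
and let $k_t$ represent evaluation at $t$ for this norm.

\begin{lemma}\label{lem:norms}
We have $\sup_t\tn{k_t}^2\le Cnr_n$. Moreover, let $v=1$ or $v=\phi$. With probability at least $1-2\exp(-cn^{(2\beta-1)/(2\beta+1)})$, all $e\in H^\beta$ satisfy
\[
\Big|\frac1n\sum_iv(Z_i)e(T_i)^2-\|e\|_{L^2(P_T)}^2\Big|\le\frac12\tn e^2 .
\]
\end{lemma}

\begin{proof}
By (S1), $\|e\|_\infty^2\le Cr_n^{-1/(2\beta)}\tn e^2=Cnr_n\tn e^2$. The operators $v(Z_i)\,k_{T_i}\otimes k_{T_i}$ are therefore i.i.d.\ with Hilbert--Schmidt norm at most $Cnr_n$. Their mean has quadratic form $\|e\|^2_{L^2(P_T)}$, because $P$ and $Q$ have the same treatment marginal. By Hoeffding's inequality in Hilbert space \cite{pinelis}, their average is farther than $1/2$ from its mean with probability at most $2\exp(-cn/(nr_n)^2)$.
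\end{proof}

All our estimators are bounded, so the exceptional event in Lemma~\ref{lem:norms} contributes $o(\sqrt{r_n})$ to their expected error.

\subsubsection*{Proof of Proposition \ref{prop:oracle}}
For the lower bound, let $T$ and $X$ be independent and uniform, and let $Y\in\{\pm1/2\}$ have conditional mean $\mu(T)$. Let $\mu$ be a sum of $J=\lceil n^{1/(2\beta+1)}\rceil$ disjoint smooth bumps of width $1/J$ and heights $\pm cJ^{-\beta}$. For small $c$ these laws belong to $\cP$. Flipping one sign gives a Kullback--Leibler divergence at most $Cc^2nJ^{-2\beta-1}\le Cc^2$ between the samples. Assouad's lemma \cite[Section 2.7]{tsybakov} bounds the worst-case expected $L^1$ error, and hence the $L^2$ error, below by a multiple of $J^{-\beta}\asymp\sqrt{r_n}$.

For the upper bound put $e=\hat g-\mu$. Comparing $\hat g$ with $\mu\in\cG$ in Step 2 gives
\[
\frac1n\sum_i\phi(Z_i)e(T_i)^2\le2\zeta\tn e,\qquad
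\zeta=\tn{\,n^{-1}\textstyle\sum_i\phi(Z_i)(Y_i-\mu(T_i))k_{T_i}}.
\]
The summands in $\zeta$ are i.i.d., and they are centered because $Q((\tau-\mu)g)=0$ for all $g\in H^\beta$. Hence $\E\zeta^2\le Cr_n$. Since $\|e\|_{H^\beta}\le C$, on the event of Lemma~\ref{lem:norms} we get $\|e\|_{L^2(P_T)}\le C(\zeta+\sqrt{r_n})$. \qed

\section{Proof Of Theorem \ref{thm:upper}}

We begin with a Rademacher bound with an $L^1$ offset. Offsets of quadratic type were introduced in \cite{liang}.

\begin{lemma}\label{lem:offset}
Let $1/2<\gamma\le1$ and $\gamma<\alpha<r$. Let $Z_1,\dots,Z_N$ be i.i.d.\ with density at most $D$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. For every $\eta>0$,
\[
\E\sup_{\|f\|_{\cH_\alpha}\le1}\Big\{\frac1N\sum_i\xi_if(Z_i)-\eta\|f\|_1\Big\}\le CN^{-\gamma},
\]
where $C$ depends only on $\eta,D,\alpha,s,d,r$.
\end{lemma}

\begin{proof}
Choose a multiwavelet orthonormal basis $(\psi_\nu)$ of $L^2([0,1]^d)$ \cite{alpert}. Level $0$ spans $\mathcal V_0$, and level $\ell\ge1$ spans $\mathcal V_\ell\ominus\mathcal V_{\ell-1}$, one dyadic cube at a time. Level $\ell$ has at most $C2^{\ell d}$ elements. They are bounded by $C2^{\ell d/2}$, and their supports overlap at most $C$ times.

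For $\|f\|_{\cH_\alpha}\le1$, put $f_\nu(t)=\int f(t,x)\psi_\nu(x)\,dx$. As $f$ is continuous, $f=\sum_\nu f_\nu\psi_\nu$ pointwise, summing level by level. Expanding $f$ in an orthonormal basis of $H^\alpha$ and applying (S3) to each coefficient gives
\begin{equation}\label{eq:jackson}
\sum_\nu2^{2s\ell(\nu)}\|f_\nu\|_{H^\alpha}^2\le C .
\end{equation}
The Rademacher average equals $\sum_\nu\Lambda_\nu(f_\nu)$, where $\Lambda_\nu(h)=N^{-1}\sum_i\xi_i\psi_\nu(X_i)h(T_i)$.

Let $\|\cdot\|_*$ be the dual norm of $H^\alpha$. We will write $\Lambda_\nu(h)=\int b_\nu h+\Gamma_\nu(h)$ in such a way that
\begin{equation}\label{eq:split}
\sup_{t,x}\Big|\sum_\nu b_\nu(t)\psi_\nu(x)\Big|\le\eta,\qquad
\sum_\nu2^{-2s\ell(\nu)}\,\E\|\Gamma_\nu\|_*^2\le CN^{-2\gamma}.
\end{equation}
This suffices. The terms $\int b_\nu f_\nu$ sum to at most $\eta\|f\|_1$, and the other terms are bounded by Cauchy--Schwarz and \eqref{eq:jackson}.

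At level $\ell$ put $m=N2^{-\ell d}$, so that $2^{-2s\ell}=(m/N)^{2\gamma}$. The values of $m$ form a geometric progression.

\emph{Levels with $m<1$.} Take $b_\nu=0$. Point evaluations are uniformly bounded on $H^\alpha$, so $\E\|\Lambda_\nu\|_*^2\le C/N$. The level contributes at most $CN^{-2\gamma}m^{2\gamma-1}$ to the second sum in \eqref{eq:split}. These contributions sum to $O(N^{-2\gamma})$ because $\gamma>1/2$.

\emph{Levels with $m\ge1$.} Fix $\theta$ with $(2\gamma-1)/(2\alpha-1)<\theta<1$. Let $\Pi$ be the whole-cell projection of (S2) with $J=\lceil m^\theta\rceil$ cells. Its integral kernel $\Pi(t,t')$ is bounded by $CJ$ and vanishes unless $t,t'$ share a cell. We have $\Lambda_\nu(\Pi h)=\int v_\nu h$, where
\[
v_\nu(t)=\frac1N\sum_i\xi_i\psi_\nu(X_i)\Pi(T_i,t).
\]
By (S2), $\E\|\Lambda_\nu\circ(I-\Pi)\|_*^2\le CJ^{1-2\alpha}/N$.

Put $S_\nu=2^{\ell d/2}\|v_\nu\|_\infty$. For fixed $t$, the variable $2^{\ell d/2}v_\nu(t)$ is a sum of independent centered terms bounded by $CJ/m$, with total variance at most $CJ/m$. On each cell, the supremum of $|v_\nu|$ is at most $C$ times its maximum over $r$ equally spaced interior points. Bernstein's inequality therefore gives
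\[
\mathbb P(S_\nu>y)\le CJ\exp\{-c\,m^{1-\theta}\min(y,y^2)\}.
\]
Let $y_m=\eta'm^{-(1-\theta)/4}$. Integrating the tail gives $\E[S_\nu^2\mathbf 1\{S_\nu>y_m\}]\le C_{\eta'}m^{-3}$.

Set $b_\nu=v_\nu\mathbf 1\{S_\nu\le y_m\}$. The supremum in \eqref{eq:split} is at most $C\sum_{m\ge1}y_m\le C\eta'$, where the sum runs over the levels. It is at most $\eta$ for small $\eta'$. The remainder is
\[
\Gamma_\nu(h)=\Lambda_\nu(h-\Pi h)+\mathbf 1\{S_\nu>y_m\}\int v_\nu h .
\]
The level thus contributes at most
\[
CN^{-2\gamma}\big(m^{2\gamma-1-\theta(2\alpha-1)}+m^{2\gamma-3}\big)
\]
to the second sum in \eqref{eq:split}. Both exponents are negative, so these contributions sum to $O(N^{-2\gamma})$.
\end{proof}

We also use the contraction inequality with an offset \cite{meir}. For a $1$-Lipschitz map $\varphi$ and any functional $\omega$, it states that
\[
\E_\xi\sup_f\Big\{\sum_i\xi_i\varphi(f(Z_i))+\omega(f)\Big\}\le\E_\xi\sup_f\Big\{\sum_i\xi_if(Z_i)+\omega(f)\Big\}.
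\]
Let $S$ be the sampling law in Lemma~\ref{lem:offset} and $S_N$ the empirical law. Symmetrization, contraction and rescaling show that, for every fixed Lipschitz $\varphi$ and all $R,\eta>0$,
\begin{equation}\label{eq:offset}
\E\sup_{\|f\|_{\cH_\alpha}\le R}\big\{(S-S_N)(\varphi\circ f)-\eta\|f\|_1\big\}\le CN^{-\gamma}.
\end{equation}
Duality turns this bound into weights.

\begin{lemma}\label{lem:competitor}
Let $\alpha,\gamma$ be as in Lemma~\ref{lem:offset}. Let $B$ be the unit ball of a Hilbert space $\cH$ that contains the constants and embeds continuously in $\cH_\alpha$. Let $Z_1,\dots,Z_n$ be independent, each with marginals $P_T$ and $P_X$ of density at most $L$. Suppose that those indexed by a fixed set $\mathcal I$ of size $N$ have a common law $S$ of density at most $D$, and that
\begin{equation}\label{eq:cond}
|Sf-Qf|\le b,\qquad\|f\|_1\le A(S|f|+b)\qquad\text{for all }f\in B .
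\end{equation}
Then, for each $\eta\in(0,1)$, there is a random probability vector $w'$ supported on $\mathcal I$ such that $|Nw_i'-1|\le\eta$ for $i\in\mathcal I$ and
\[
\E\,\ipm_B(P^{w'},\hat Q)\le C(N^{-\gamma}+b).
\]
The constant depends only on $\eta,A,D,L$ and the function spaces.
\end{lemma}

\begin{proof}
Put $\eta_0=\eta/3$. Consider all vectors $w$ supported on $\mathcal I$ with $|Nw_i-1|\le\eta_0$ there, without a constraint on their sum. By the minimax theorem,
\[
\delta:=\min_w\sup_{f\in B}(\hat Q-P^w)f=\sup_{f\in B}\big\{(\hat Q-S_N)f-\eta_0S_N|f|\big\}.
\]
By \eqref{eq:cond}, the expression in braces is at most
\[
(\hat Q-Q)f+(S-S_N)(f+\eta_0|f|)-\frac{\eta_0}{A}\|f\|_1+2b .
\]
Put $f_T=\int f(\cdot,x)\,dP_X(x)$ and $f_X=\int f(t,\cdot)\,dP_T(t)$. Then
\[
(\hat Q-Q)f=(\hat P_T-P_T)f_T+(\hat P_X-P_X)f_X+\big[(\hat P_T-P_T)\otimes(\hat P_X-P_X)\big]f .
\]
The last term is bounded by a constant times the product of two dual norms, each with second moment $O(1/n)$. Its expected supremum is therefore $O(1/n)$.

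Three empirical processes remain, and we give each a third of the offset. Inequality \eqref{eq:offset} applies directly to $f+\eta_0|f|$. The functions $f_T$ and $f_X$ have bounded $\cH_\alpha$ norm, and $L^1$ norm at most $L\|f\|_1$. So \eqref{eq:offset} applies to them too, after pairing the $T_i$, or the $X_i$, with independent uniform variables. Hence $\E\delta\le C(N^{-\gamma}+b)$.

Finally, let $m$ be the total mass of a minimizing $w$. We have $|m-1|\le\eta_0$. We also have $|m-1|\le C\delta$, because $\cH$ contains the constants. The vector $w'=w/m$ satisfies $|Nw_i'-1|\le2\eta_0/(1-\eta_0)\le\eta$, and its IPM is at most $\delta+C|m-1|$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:upper}}
\emph{The discrepancy.} By overlap, $P=W_0^{-1}Q+(1-W_0^{-1})P'$ for a law $P'$ with the same marginals. Generate the sample from this mixture, and let $\mathcal I$ index the draws from $Q$. Choose $W_1\in(W_0,W)$ and $\eta\in(0,1)$ with $(1+\eta)W_1\le W$. Except with probability $e^{-cn}$, we have $|\mathcal I|\ge n/W_1$.

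Given such a set $\mathcal I$, apply Lemma~\ref{lem:competitor} with $\cH=\cH_\alpha$, $S=Q$, $b=0$ and $A=D=L^2$. The vector $w'$ is feasible for Step 1, so $\Delta(w)^2\le\Delta(w')^2+\lambda W/n$. As $\Delta$ is always bounded,
\begin{equation}\label{eq:delta}
\E\Delta(w)\le C\big(n^{-\gamma}+\sqrt{\lambda/n}\big).
\end{equation}

\emph{The regression.} Put $e=\hat g_\lambda-\mu$, $h=\tau-\mu$ and $\varepsilon_i=Y_i-\tau(Z_i)$. Comparison with $\mu$ in Step 2 gives
\[
P^w(e^2-2he)\le2\zeta\tn e,\qquad\zeta=\tn{\textstyle\sum_iw_i\varepsilon_ik_{T_i}}.
\]
The weights do not depend on the outcomes, so $\E\zeta^2\le CWr_n$ by Lemma~\ref{lem:norms}.

By (S1), multiplication by $e$ has operator norm at most $C\|e\|_{H^\alpha}$ on $H^\alpha$, and hence on $\cH_\alpha$. The function $e-2h$ is bounded in $\cH_\alpha$, and $e$ is bounded in $H^\beta$. Writing $y=\|e\|_{L^2(P_T)}$, we get
\begin{equation}\label{eq:bias}
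|(P^w-\hat Q)(e^2-2he)|\le C\Delta(w)\|e\|_{H^\alpha}\le C\Delta(w)\,y^{1-\alpha/\beta}.
\end{equation}

Next let $\bar h=n^{-1}\sum_ih(\cdot,X_i)$. Its summands are i.i.d., centered and bounded in $H^\beta$, so $\E\|\bar h\|_\infty^2\le C/n$. Moreover
\[
\hat Q(e^2-2he)=\hat P_T(e^2-2\bar he)\ge\tfrac12\hat P_T(e^2)-2\|\bar h\|_\infty^2 .
\]
On the event of Lemma~\ref{lem:norms}, these inequalities combine to give
\[
y^2\le C\big(\Delta(w)y^{1-\alpha/\beta}+\zeta(y+\sqrt{r_n})+\|\bar h\|_\infty^2+r_n\big).
\]
Hence $y\le C(\Delta(w)^{\beta/(\alpha+\beta)}+\zeta+\|\bar h\|_\infty+\sqrt{r_n})$. By Jensen's inequality,
\begin{equation}\label{eq:reg}
\E y\le C\big((\E\Delta(w))^{\beta/(\alpha+\beta)}+\sqrt{r_n}\big).
\end{equation}
Together with \eqref{eq:delta}, this proves the theorem. Note that \eqref{eq:reg} holds for all $\alpha\in(1/2,\beta]$. \qed

\section{Proof Of Theorem \ref{thm:lower}}

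We first build the law of $Z$. Split $[0,1/2)$ into $2^r$ equal intervals, numbered from $0$. On interval $j$, let $a$ equal $+1$ or $-1$ according as the binary digits of $j$ have even or odd sum. Set $a=0$ on $[1/2,1)$ and extend it with period $1$.

These are the Prouhet--Thue--Morse signs. Their generating polynomial $\prod_{i<r}(1-z^{2^i})$ has a zero of order $r$ at $1$. So $a$ is orthogonal on $[0,1]$ to all polynomials of degree less than $r$. Also $a=1$ on $A_0=[0,2^{-r-1})$.

For integers $J,M\ge1$, let $P$ have density
\begin{equation}\label{eq:design}
p(t,x)=1-(1-1/W_0)\,a(Jt)\,a(Mx_1).
\end{equation}
Its marginals are uniform and $1/W_0\le p\le2$, so the conditions of $\cP$ on the law of $Z$ hold.

\begin{lemma}\label{lem:design}
If $\|f\|_{\cH_\alpha}\le1$, then
\[
|Pf-Qf|\le CJ^{-\alpha}M^{-s},\qquad\|f\|_1\le C\big(P|f|+J^{-\alpha}M^{-s}\big),
\]
where $C$ does not depend on $J$, $M$ or $W_0$.
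\end{lemma}

\begin{proof}
Let $\Pi_T$ and $\Pi_X$ be the right-half fits of (S2), acting in $t$ with $J$ cells and in $x_1$ with $M$ cells. We use the Boolean sum decomposition \cite{gordon}
\[
f=\Pi_Tf+\Pi_Xf-\Pi_T\Pi_Xf+f_0,\qquad f_0=(I-\Pi_T)(I-\Pi_X)f .
\]
By (S2), $I-\Pi_T$ has norm at most $CJ^{-\alpha}$ from $H^\alpha$ to $L^2$. Similarly, $I-\Pi_X$ has norm at most $CM^{-s}$ from $H^s([0,1]^d)$ to $L^2$. For the latter, apply (S2) on lines parallel to the first axis, and use $\int\|h(\cdot,x')\|^2_{H^s[0,1]}\,dx'\le C\|h\|_{H^s}^2$. Operator norms multiply under Hilbert tensor products, so $\|f_0\|_2\le CJ^{-\alpha}M^{-s}$.

By the vanishing moments of $a$, the function $a(Jt)a(Mx_1)$ is orthogonal to the first three terms of the decomposition. This gives the first claim.

For the second, on each cell the $L^1$ norm of a right-half fit is at most $C$ times the $L^1$ norm of the function on the right half. The density $p$ equals $1$ whenever $t$ or $x_1$ lies in a right half. So each of the first three terms has $L^1$ norm at most $CP|f|$.
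\end{proof}

Fix a smooth periodic function $\chi$ with values in $[0,1]$, supported in $A_0$ modulo $1$, and with mean $\bar\chi>0$. Put
\[
U(t)=\chi(Jt)-\bar\chi,\qquad V(x)=\chi(Mx_1)-\bar\chi,\qquad c_0=\min(\tfrac12,\,1-1/W_0)\,\bar\chi^2 .
\]
Then $|U|,|V|\le1$ and $P(UV)=-(1-1/W_0)\bar\chi^2\le-c_0$. For a constant $c_1\in(0,1]$ chosen below, set
\[
\delta=n^{-\gamma}+c_1\sqrt{\lambda/n},\qquad J=\big\lceil\delta^{-1/(\alpha+\beta)}\big\rceil,\qquad M=\big\lceil\delta^{-\beta/(s(\alpha+\beta))}\big\rceil .
\]
Thus $J^{-\alpha}M^{-s}\le\delta$. The next lemma shows that Step 1 leaves $U$ and $V$ correlated.

\begin{lemma}\label{lem:imbalance}
There are $W_*$, as in Theorem~\ref{thm:lower}, and $c_1>0$ with the following property. Suppose that $\lambda_nn^{2\gamma-1}\to\infty$ or that $W_0\ge W_*$. For large $n$, with probability at least $3/4$, every Step 1 minimizer $w$ for every penalty $\hat\lambda\ge\lambda_n$ satisfies $P^w(UV)\le-c_0/2$.
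\end{lemma}

\begin{proof}
Apply Lemmas~\ref{lem:competitor} and~\ref{lem:design} with $S=P$, $N=n$ and $\eta=c_0/4$. Since $\eta\le W_0-1$, the resulting $w'$ is feasible. It satisfies $n\|w'-u\|_2^2\le\eta^2$. By Markov's inequality, with probability at least $0.9$,
\[
\Delta(w')^2\le C_1\big(n^{-2\gamma}+c_1^2\lambda/n\big).
\]
The constant $C_1\ge1$ does not depend on $c_1$. It is also the same for all $W_0\ge2$, because $\eta$ is, and because here $D=2$ and the marginals are uniform. Take $c_1^2=\eta^2/C_1$.

Probability vectors satisfy $\|w\|_2^2=\|w-u\|_2^2+1/n$. So on this event every minimizer satisfies
\begin{equation}\label{eq:compare}
\Delta(w)^2+\hat\lambda\|w-u\|_2^2\le C_1n^{-2\gamma}+2\eta^2\hat\lambda/n .
\end{equation}
We distinguish two cases. The $o_{\mathbb P}(1)$ terms below are uniform in $w$ and $\hat\lambda$.

\emph{Case 1: $n\|w-u\|_2^2\le3\eta^2$.} By Cauchy--Schwarz and Chebyshev's inequality,
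\[
P^w(UV)\le P^u(UV)+\sqrt3\,\eta\le-(1-\sqrt3/4)\,c_0+o_{\mathbb P}(1).
\]
This is at most $-c_0/2$ with probability tending to one.

\emph{Case 2: $n\|w-u\|_2^2>3\eta^2$.} Now \eqref{eq:compare} gives
\[
\Delta(w)^2+\eta^2\lambda/n\le C_1n^{-2\gamma}.
\]
If $\lambda n^{2\gamma-1}\to\infty$, this is impossible for large $n$. We may therefore assume $W_0\ge W_*\ge2$. No constant in the rest of the proof depends on $W_0$ or $W$.

By (S1), $\|U\|_{\cH_\alpha}\le CJ^\alpha$ and $\|V\|_{\cH_\alpha}\le CM^s$. Both are $o(n^\gamma)$, since $\delta\ge n^{-\gamma}$. Also $\hat QU$ and $\hat QV$ are $o_{\mathbb P}(1)$. Hence $P^wU$ and $P^wV$ are $o_{\mathbb P}(1)$.

Let $\cO$ be the set where both $Jt$ and $Mx_1$ lie in $A_0$ modulo $1$. We have
\[
UV=\chi(Jt)\chi(Mx_1)-\bar\chi(U+V)-\bar\chi^2,
\]
and so
\begin{equation}\label{eq:hole}
P^w(UV)\le P^w(\cO)-\bar\chi^2+o_{\mathbb P}(1).
\end{equation}

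It remains to show that $\cO$ gets little weight. On $\cO$ we have $p=1/W_0$. So the number $N_\cO$ of observations in $\cO$ has mean at most $n/W_0$.

Take a smooth nonnegative partition of unity on $\mathbb R^d$ formed by lattice translates of one compactly supported bump, rescaled to mesh $n^{-1/d}$. Let $F(x)$ be the sum of the bumps whose support contains some $X_i$ with $Z_i\in\cO$. Then $0\le F\le1$, and $F(X_i)=1$ whenever $Z_i\in\cO$. The support of $F$ has volume at most $CN_\cO/n$, and its derivatives of order $j\le r$ are bounded by $Cn^{j/d}$. By (S1),
\[
\|F\|_{H^s}\le Cn^\gamma\sqrt{N_\cO/n}.
\]

If $F(X_j)>0$, then either $Z_j\in\cO$, or $X_j$ is within distance $Cn^{-1/d}$ of some $X_i$ with $i\ne j$ and $Z_i\in\cO$. Since $X_j$ is uniform and independent of the other observations, $\E\hat P_XF\le C/W_0$. Every $w$ in Case 2 satisfies
\[
P^w(\cO)\le P^wF\le\hat P_XF+C\Delta(w)\|F\|_{H^s}\le\hat P_XF+C\sqrt{N_\cO/n}.
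\]
The right side does not depend on $w$ and has mean at most $C/\sqrt{W_0}$. For large $W_*$ it is at most $\bar\chi^2/2$ with probability at least $0.9$. Since $c_0=\bar\chi^2/2$, inequality \eqref{eq:hole} then gives the claim.

The total failure probability is at most $0.2+o(1)$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $P$ have uniform marginals and satisfy the overlap condition, and let $\cG$ be bounded in $H^\beta$. Let $U(t)$ and $V(t,x)$ be bounded by $1$ in absolute value, with $\int V(t,x)\,dx=0$ for all $t$. Let $\kappa>0$ satisfy $\kappa U\in\cG$ and $\|\kappa V\|_{K_\tau}\le1$. Suppose that, when $Y=\kappa V(Z)$, the Step 1 weights satisfy $|P^w(UV)|\ge c_2$ with probability at least $3/4$, for a constant $c_2>0$. Then, for large $n$, Step 2 has
\[
\cE_n^{1/2}\ge c\kappa-C\sqrt{r_n}.
\]
\end{lemma}

\begin{proof}
The law with $Y=\kappa V(Z)$ belongs to $\cP$ and has $\mu=0$. Put $\sigma=P^w(UV)\in[-1,1]$. Since $\sigma\kappa U\in\cG$,
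\[
\|\kappa V\|_w^2-2\kappa\|\hat g\|_w\le\|\kappa V-\hat g\|_w^2\le\|\kappa V-\sigma\kappa U\|_w^2\le\|\kappa V\|_w^2-\sigma^2\kappa^2 .
\]
So $\|\hat g\|_w\ge\sigma^2\kappa/2$. On the event of Lemma~\ref{lem:norms}, the cap on the weights gives
\begin{equation}\label{eq:wtopop}
\|e\|_w\le\sqrt W\,\|e\|_u\le C\big(\|e\|_2+\sqrt{r_n}\,\|e\|_{H^\beta}\big)\qquad\text{for all }e\in H^\beta .
\end{equation}
Apply this to $e=\hat g$. For large $n$, the two events hold together with probability at least $1/2$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}
Use the law \eqref{eq:design}. By (S1), $\|U\|_{H^\beta}\le CJ^\beta$ and $\|V\|_{H^s}\le CM^s$. Take $\kappa=c\,\delta^{\beta/(\alpha+\beta)}$ with $c$ small. Then $\kappa U\in\cG$, and both $\kappa U$ and $\kappa V$ have $K_\tau$-norm at most $1/2$.

Lemmas~\ref{lem:imbalance} and~\ref{lem:error} give $\cE_n^{1/2}\ge c\kappa-C\sqrt{r_n}$. Proposition~\ref{prop:oracle} gives $\cE_n^{1/2}\ge c\sqrt{r_n}$. Together they give $\cE_n\gtrsim\kappa^2+r_n$, which is the stated bound. The event of Lemma~\ref{lem:imbalance} covers all $\hat\lambda\ge\lambda_n$ at once, so (a) follows too.

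For (b), consider the outcomes $Y=\kappa(\sigma U+\rho V)$ with $(\sigma,\rho)\in[0,1]^2$. Each of these laws belongs to $\cP$ and has $\mu=\sigma\kappa U$. Given $Z_1,\dots,Z_n$, neither $w$ nor $\Omega$ depends on $(\sigma,\rho)$. The function
\[
\Phi(\sigma,\rho)=\max_g\big\{2\kappa\langle\sigma U+\rho V,g\rangle_w-\|g\|_w^2-\Omega(g)\big\}
\]
is convex and Lipschitz. The maximum is attained at the estimator $\hat g$, so $2\kappa(\langle U,\hat g\rangle_w,\langle V,\hat g\rangle_w)$ is a subgradient.

Along each side of the square, the derivative of $\Phi$ agrees almost everywhere with the corresponding component of this subgradient. Integrating around the boundary gives
\[
\oint\langle U,\hat g\rangle_w\,d\sigma+\langle V,\hat g\rangle_w\,d\rho=0 .
\]
Substitute $\hat g=\sigma\kappa U+e$. Since $\oint\sigma\,d\sigma=0$, $\oint\sigma\,d\rho=1$ and $|U|,|V|\le1$, we obtain
\[
\kappa\,|\langle U,V\rangle_w|\le\oint\|e\|_w ,
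\]
where the last integral is with respect to arc length. Apply Lemma~\ref{lem:imbalance} and \eqref{eq:wtopop}, and take expectations. Some boundary point $(\sigma,\rho)$ then has $\E\|e\|_2\ge c\kappa-C\sqrt{r_n}$. We conclude with Proposition~\ref{prop:oracle} as before. \qed

\section{Proof Of Corollary \ref{cor}}

The inequality $2\gamma\beta/(\alpha+\beta)\ge2\beta/(2\beta+1)$ is equivalent to $\alpha\le\alpha_*$. For $\alpha>\gamma$, both parts therefore follow from Proposition~\ref{prop:oracle} and Theorems~\ref{thm:upper} and~\ref{thm:lower}(a), with $\lambda_n=0$.

It remains to prove (a) when $1/2<\alpha\le\gamma$. Choose $\gamma'\in(1/2,\alpha)$ so close to $\alpha$ that $\alpha\le\gamma'+\beta(2\gamma'-1)$. The space $\cH_\alpha$ embeds in $H^\alpha\otimes H^{\gamma'd}$. So Lemma~\ref{lem:competitor} applies with $\gamma'$ in place of $\gamma$, and \eqref{eq:delta} becomes $\E\Delta(w)\le Cn^{-\gamma'}$. Inequality \eqref{eq:reg} then gives $\cE_n\lesssim r_n$. \qed

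\section{Proof Of Theorem \ref{thm:gauss}}

Let $\cH$ be the RKHS of $K+1$. It contains the constants and defines the same MMD between probability measures as $K$. The kernels are smooth, so $\cG$ is bounded in every $H^\beta$, and both $\cH$ and the RKHS of $K_\tau$ embed in $H^2\otimes H^d$. We may thus use Lemmas~\ref{lem:norms}, \ref{lem:competitor} and~\ref{lem:error} with $\alpha=\beta=2$ and $\gamma=1$.

\emph{Upper bounds.} The upper-bound proof of Proposition~\ref{prop:oracle} applies with every $\beta$, which gives the claim for the true weights. For CBDM, the proof of \eqref{eq:delta} gives $\E\Delta(w)\le Cn^{-1/2}$. The function $e^2-2he$ is a difference of two members of $\mathcal L$, so the left side of \eqref{eq:bias} is at most $2\sqrt2\,\Delta(w)$. The rest of that proof gives $\cE_n\lesssim n^{-1/2}+n^{-4/5}$.

\emph{The hard law.} Let $m$ be odd and write $2t-1=\cos\vartheta$ with $\vartheta\in[0,\pi]$. Put
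\[
a_m(t)=\sin((m+1)\vartheta),\qquad q_m(t)=\cos(m\vartheta).
\]
The function $q_m$ is a Chebyshev polynomial of degree $m$. By orthogonality of the Chebyshev polynomials of the second kind, $a_m$ is orthogonal on $[0,1]$ to all polynomials of degree less than $m$. Let $P$ have density $1-(1-1/W_0)a_m(t)a_m(x_1)$. It has uniform marginals, and its density lies in $[1/W_0,2]$.

The kernels $K_g^2$ and $4K_X+1$ have mixed derivatives of order $(m,m)$, in $t$ and in $x_1$ respectively, bounded by $C^mm!$ on the diagonal. A unit vector of either RKHS therefore has $m$th derivative in that variable bounded by $C^m\sqrt{m!}$. By Taylor's formula, its integral against $a_m$ is at most $C^m/\sqrt{m!}$. Since $K$ is the tensor product of these two kernels, the MMD between $P$ and $Q$ is at most $C_2^m/m!$ for a constant $C_2\ge1$.

Take the least odd $m$ with $C_2^m/m!\le1/(\sqrt n\log n)$. Then $m\to\infty$, $m=O(\log n/\log\log n)$ and $m!=n^{1/2+o(1)}$.

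\emph{The confounded pair.} Let $\omega(t)=\exp(-(t-\frac12)^2/2)$ in the Gaussian case, and $\omega=1$ in the exponential case. Put
\[
U(t)=q_m(t)\,\omega(t),\qquad V(t,x)=\omega(t)\,q_m(x_1)\prod_{j=1}^d\omega(x_j).
\]
Both are bounded by $1$. As $m$ is odd, $\int V(t,x)\,dx=0$ by symmetry about $1/2$.

The functions $(t-\frac12)^j\omega(t)$ in the Gaussian case, and $t^j$ in the exponential case, have RKHS norm $\sqrt{j!}$. The coefficients of $q_m$ in either expansion are bounded by $C^m$. The norm conditions of Lemma~\ref{lem:error} therefore hold with
\[
\kappa=C^{-m}/\sqrt{m!}=n^{-1/4-o(1)}.
\]

For a positive continuous $v$, the Riemann--Lebesgue lemma gives
\[
\int_0^1a_mq_mv\,dt=\frac14\int_0^\pi\big(\sin\vartheta+\sin((2m+1)\vartheta)\big)\,v\sin\vartheta\,d\vartheta\longrightarrow\frac14\int_0^\pi v\sin^2\vartheta\,d\vartheta>0 .
\]
Apply this with $v=\omega$ and $v=\omega^2$. Since $Q(UV)=0$, we get $|P(UV)|\ge c_3$ for large $n$, where $c_3\in(0,1]$ is a constant.

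\emph{The weights.} Apply Lemma~\ref{lem:competitor} with $S=P$, $N=n$, $A=W_0$, $b=1/(\sqrt n\log n)$ and $\eta=\min(c_3/4,\,W-1)$. It gives a feasible $w'$ with $n\|w'-u\|_2^2\le\eta^2$ and $\Delta(w')^2=o_{\mathbb P}(1/n)$. Since $\lambda>0$ is fixed, the Step 1 minimizer satisfies $n\|w-u\|_2^2\le\eta^2+o_{\mathbb P}(1)$.

As in Case 1 of Lemma~\ref{lem:imbalance}, $|P^w(UV)|\ge c_3/2$ with probability tending to one. Lemma~\ref{lem:error} now gives
\[
\cE_n^{1/2}\ge n^{-1/4-o(1)}-Cn^{-2/5},
\]
which proves the lower bound. \qed

\end{document}
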